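\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\newcommand{\qed}{\hfill\ensuremath{\Box}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}{\bar{\omega}}
\newcommand{\head}[1]{\par\vspace{0.4cm}\noindent\textbf{#1}\ }

\begin{document}
\begin{center}
{\Large Asymptotic minimax prediction for submodels of multinomial models and a characterization of decomposability}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{10pt}
\noindent
Graphical model, Kullback--Leibler divergence, latent information prior, limit experiment, log-linear model

\begin{center}
{\bf Summary}
\end{center}

We study one-step ahead prediction under Kullback--Leibler risk when $N$ observations come from a fixed compact semialgebraic submodel of a multinomial model. Boundary points and singular points are kept in the parameter space. We prove that $N$ times the minimax risk converges, and that the limit is the largest value of a family of Gaussian--Poisson estimation problems obtained by magnifying the model. For a hierarchical log-linear model of dimension $d$, the limit equals the classical value $d/2$ if and only if the model is decomposable. Otherwise it is at least $d/2+1/300$. Every limit of latent information priors is concentrated on the strictly positive distributions in the decomposable case, and on the boundary of the simplex in the non-decomposable case.

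\section{Introduction}

Let $x=(x_1,\ldots,x_k)$ be the cell counts of $N$ independent draws from a distribution $\theta$ in the simplex
\[
\Delta:=\Bigl\{\theta\in\RR^k \Bigm| \theta_i\ge 0,\ \sum_{i=1}^k\theta_i=1\Bigr\},
\]
and let $y$ be one further draw. The number $k$ of cells is fixed. A predictive density for $y$ is a map $x\mapsto q(x)\in\Delta$, and its risk is
\[
R(\theta,q):=\E_\theta D(\theta\,\|\,q(x)),\qquad
D(\theta\,\|\,q):=\sum_{i=1}^k\theta_i\log\frac{\theta_i}{q_i}.
\]
A model is a nonempty compact set $\M\subset\Delta$. Its minimax risk is
\[
R_N(\M):=\inf_q\sup_{\theta\in\M}R(\theta,q).
\]
Under a prior $\pi$ the Bayes rule is the posterior mean of $\theta$ (Aitchison, 1975). Its Bayes risk $I_N(\pi)$ is the conditional mutual information between $\theta$ and $y$ given $x$. By Theorem 2 of Komaki (2011) and its proof, a minimax predictive density exists and
\begin{equation}
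R_N(\M)=\max_{\pi}I_N(\pi),\label{dual}
\end{equation}
where $\pi$ ranges over the probability measures on $\M$. A maximizer is called a latent information prior.

For the saturated model $\M=\Delta$, Braess and Sauer (2004) proved that $NR_N(\Delta)\to(k-1)/2$. Komaki (2012) obtained the term of order $N^{-2}$ on the truncated simplex $\{\theta\mid\min_i\theta_i\ge\eps_N\}$, for a range of sequences $\eps_N$, and showed that the Dirichlet prior with parameter $1+1/\sqrt6$ attains it. He proposed this analysis as a prototype for other models. His expansion contains terms proportional to $1/(N^2\theta_i)$, which are as large as the leading term when $\theta_i$ is of order $1/N$. For a model of dimension $d$, it is therefore not clear that even the leading term $d/(2N)$ survives when the truncation is removed. Nor is it clear that latent information priors stay in the interior, where a second-order theory could describe them.

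We first determine the leading term for every semialgebraic model, that is, every model described by finitely many polynomial equations and inequalities. This class contains the closures of hierarchical log-linear models, directed graphical models with or without finitely valued hidden variables, and finite mixtures and unions of these. We show that
\[
c(\M):=\lim_{N\to\infty}NR_N(\M)
\]
exists, and we express it through estimation problems with independent Gaussian and Poisson observations.

We then answer both questions for all hierarchical log-linear models, and in particular for all undirected graphical models of finitely valued variables:
\begin{equation}
c(\M)=\frac d2\ \text{ if $\M$ is decomposable},\qquad
c(\M)\ge\frac d2+\frac1{300}\ \text{ otherwise}.\label{main}
\end{equation}
In the first case every weak limit of latent information priors gives probability one to the strictly positive distributions. In the second case it gives them probability zero.

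For example, the $2\times2\times2$ table without three-factor interaction has $d=6$ and is defined by
\[
\theta_{000}\theta_{011}\theta_{101}\theta_{110}=\theta_{001}\theta_{010}\theta_{100}\theta_{111}.
\]
Let $\theta_{101}$ and $\theta_{110}$ be of order one, and let the four factors on the right be of order $N^{-3/4}$. These six cells have large counts and contribute $5/(2N)$ to the risk. The product $\theta_{000}\theta_{011}$ is of order $N^{-3}$. Thus either factor can be of order $1/N$ while the other is negligible, and the large counts do not reveal which. This last parameter costs strictly more than $1/(2N)$.

Earlier sharp results for general models concern regular parameter values; see Aslan (2006) and Sweeting, Datta and Ghosh (2006). For the saturated model, the effect of the boundary on additive smoothing was found by Krichevskiy (1998); see Mourtada (2025) for recent work. For graphical models with unrestricted parameters, rates have been obtained up to constant or logarithmic factors, for instance by Devroye, Mehrabian and Reddad (2020) in total variation and by Bhattacharyya et al.\ (2021) in Kullback--Leibler divergence. Results on cumulative risk (Clarke and Barron, 1994; Xie and Barron, 1997) and on singular models with a fixed true distribution (Watanabe, 2009) do not determine $c(\M)$, because the worst distribution can move with $N$. Algebraic characterizations of decomposable graphical models were given by Geiger, Meek and Sturmfels (2006), and \eqref{main} adds a decision-theoretic one.

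In Section 2, we reduce the minimax problem to local problems and obtain the formula for $c(\M)$. In Section 3, we prove \eqref{main} and the assertions on latent information priors. Section 4 is a discussion.

\section{Asymptotic evaluation of the minimax risk}

Square roots of vectors are taken coordinatewise. Put
\[
U_N(\theta,r):=\{\theta'\in\Delta \mid \|\sqrt{N\theta'}-\sqrt{N\theta}\|_\infty\le r\}.
\]
The first theorem gives one predictive density that nearly attains the local minimax risk at every point of an arbitrary model.

\head{Theorem 1.}
There is a constant $C$, depending only on $k$, with the following property. For every model $\M$ and all integers $N\ge1$ and $t\ge2$, some predictive density $q$ satisfies
\[
R(\theta,q)\le R_N\bigl(\M\cap U_N(\theta,2t^2)\bigr)+\frac{C}{Nt}
\qquad\text{for all }\theta\in\M .
\]
\qed

\vspace{0.3cm}
We next describe the limits of the local problems. For $\tau\in\Delta$ with support $H$ and real $N>0$, define $u=u_{N,\tau}(\theta)$ by
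\[
u_i:=2\sqrt N(\sqrt{\theta_i}-\sqrt{\tau_i})\quad(i\in H),\qquad
u_i:=N\theta_i\quad(i\notin H).
\]
A \emph{localizing sequence} is a sequence $\tau_N\in\Delta$, indexed by an infinite set of positive integers, with a common support $H$ and with $N\tau_{N,i}\to\infty$ for $i\in H$. Its \emph{limit set} $S$ consists of the limits of all convergent sequences $u_{N,\tau_N}(\theta_N)$ with $\theta_N\in\M$. This is a closed subset of $\RR^H\times[0,\infty)^{H^c}$. Let $\T(\M)$ be the collection of all pairs $(H,S)$ with $S\neq\emptyset$ obtained in this way.

In the problem associated with $(H,S)$, the parameter is $u\in S$, and we observe independent variables
\[
z_i\sim\mathrm N(u_i,1)\quad(i\in H),\qquad z_i\sim\mathrm{Po}(u_i)\quad(i\notin H).
\]
The loss of an estimate $a$ is
\[
\frac12\sum_{i\in H}(u_i-a_i)^2+\sum_{i\notin H}\ell(u_i,a_i),
\qquad \ell(u,a):=u\log\frac ua-u+a .
\]
Let $\rho_H(\mu)$ be the minimal Bayes risk under a prior $\mu$. The \emph{value} $\rho(H,S)$ is the supremum of $\rho_H(\mu)$ over finitely supported priors on $S$. By the minimax theorem (Le Cam, 1986) it is also the minimax risk of this problem, but we use only the definition.

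\head{Theorem 2.}
For every compact semialgebraic model $\M\subset\Delta$, the limit $c(\M)=\lim_{N\to\infty}NR_N(\M)$ exists, is finite, and satisfies
\[
c(\M)=\max_{(H,S)\in\T(\M)}\rho(H,S).
\]
\qed

\vspace{0.3cm}
The proofs of both theorems are at the end of this section. We use two lemmas, which are proved in the appendix.

\head{Lemma 1.}
For all $N$, $\theta\in\Delta$ and $s>0$, we have
$\mathrm P_\theta(\|\sqrt x-\sqrt{N\theta}\|_\infty>s)\le2k\,e^{-s^2}$. \qed

\head{Lemma 2.}
(1) Let $\tau_N$ be a localizing sequence with support $H$, and let $\pi_N$ be priors on $\Delta$. Suppose that their images under $u_{N,\tau_N}$ are supported by a fixed bounded set and converge weakly to $\mu$. Then $NI_N(\pi_N)\to\rho_H(\mu)$.

(2) Every probability measure $\mu$ on a limit set $S$ satisfies $\rho_H(\mu)\le\rho(H,S)$. \qed

\vspace{0.3cm}
For $\theta$ in a semialgebraic model $\M$, define the local constant
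\[
c_\theta(\M):=\lim_{\eps\downarrow0}c\bigl(\{\theta'\in\M\mid\|\theta'-\theta\|\le\eps\}\bigr)\le c(\M).
\]
A \emph{limit of latent information priors} means a weak limit along any sequence of sample sizes tending to infinity. Such limits exist by compactness.

\head{Corollary 1.}
Let $\M$ be a compact semialgebraic model of dimension $d$.
\begin{enumerate}
\item[(1)] $c(\M)\ge d/2$.
\item[(2)] If $\theta\in\M$ is strictly positive and $\M$ is a $d$-dimensional $C^1$ submanifold near $\theta$, then $c_\theta(\M)=d/2$.
\item[(3)] Every limit of latent information priors is supported by $\{\theta\in\M\mid c_\theta(\M)=c(\M)\}$.\qed
\end{enumerate}

\head{Proof.}
(1) By cell decomposition (van den Dries, 1998), $\M$ contains a $d$-dimensional $C^1$ manifold whose points have a common support $H$. Take $\tau_N$ equal to a fixed point of this manifold. Then $S$ contains a $d$-dimensional linear subspace of $\RR^H\times\{0\}$. The prior $\mathrm N(0,\sigma^2I)$ on this subspace has Bayes risk $d\sigma^2/\{2(1+\sigma^2)\}$. Apply Lemma 2(2) and let $\sigma\to\infty$.

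(2) Let $K$ be the intersection of $\M$ with a small closed ball around $\theta$, and let $(H,S)\in\T(K)$. Since $S\neq\emptyset$, the set $H$ contains every cell, and a subsequence of $\tau_N$ converges to some $\tau\in K$. The difference of two points of $S$ is a limit of rescaled secants of the $C^1$ manifold $\sqrt{\M}$ whose endpoints tend to $\sqrt\tau$. It therefore lies in the tangent space at $\sqrt\tau$. Thus $S$ lies in an affine space of dimension $d$. The orthogonal projection of $z$ onto this space has risk $d/2$, so $c(K)\le d/2$. The reverse inequality follows from (1).

(3) Let $\pi_N$ be latent information priors, and suppose that $c_\theta(\M)<c(\M)$. Choose $\eps$ such that $K:=\{\theta'\in\M\mid\|\theta'-\theta\|\le2\eps\}$ has $c(K)<c(\M)$. Let $O$ be the open ball of radius $\eps$ around $\theta$. For fixed $t$ and large $N$, we have $\M\cap U_N(\theta',2t^2)\subset K$ for all $\theta'\in\M\cap O$. By \eqref{dual} and Theorem 1,
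\[
R_N(\M)\le\int R(\theta',q)\,\dd\pi_N(\theta')
\le R_N(\M)-\pi_N(O)\{R_N(\M)-R_N(K)\}+\frac C{Nt}.
\]
Hence $\{c(\M)-c(K)\}\limsup_N\pi_N(O)\le C/t$ for every $t$. Thus $\pi_N(O)\to0$, and $\theta$ is outside the support of every limit. \qed

\vspace{0.3cm}
The constant can exceed $d/2$ because of a singularity in the interior of $\Delta$.

\head{Corollary 2.}
Suppose that a compact semialgebraic model $\M$ contains two $d$-dimensional $C^1$ manifolds through a strictly positive point $\theta$, and that their tangent spaces at $\theta$ meet in dimension $d-1$. Then $c(\M)>d/2$. \qed

\head{Proof.}
With $\tau_N=\theta$, the limit set contains $V_0\oplus V_1$ and $V_0\oplus V_2$, where $\dim V_0=d-1$ and $V_1,V_2$ are distinct lines orthogonal to $V_0$. Use the equal mixture of the priors $\mathrm N(0,\sigma^2I)$ on these two spaces, with $\sigma\ge1$. Let $w_1,w_2$ be the posterior weights of the components, let $\Pi_j$ be the projection onto $V_j$, and put $\kappa:=\sigma^2/(1+\sigma^2)$. Decomposing the posterior variance gives the Bayes risk
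\[
\frac{d\kappa}2+\frac{\kappa^2}2\,\E\bigl(w_1w_2\|\Pi_1z-\Pi_2z\|^2\bigr).
\]
The expectation involves only the projection of $z$ onto the plane $V_1+V_2$. On the unit disc of this plane, both component densities lie between two positive constant multiples of $1/\sigma$. The second term is therefore at least a positive multiple of $1/\sigma$, while the first is $d/2-\mathrm O(\sigma^{-2})$. Take $\sigma$ large. \qed

\vspace{0.3cm}
This applies to $n\ge3$ binary variables that are Markov with respect to an unknown tree, for which $d=2n-1$. Take $\theta$ uniform and two trees that differ in one edge.

We now prove the theorems. We use the elementary inequality
\begin{equation}
\E\frac1{X+1}\le\frac1{(n+1)p}\qquad\text{for }X\sim\mathrm{Bi}(n,p).\label{inv}
\end{equation}
Applied with Jensen's inequality to the rule $q_i=(x_i+1)/(N+k)$, it gives the familiar bound $R_N(\Delta)\le\log\{(N+k)/(N+1)\}\le k/N$.

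\head{Proof of Theorem 1.}
For $a\in\mathbb Z^k$, put
\[
Q_a:=a+[0,t^2)^k,\qquad
P_a:=\{\theta\in\Delta\mid\sqrt{N\theta}\in a+[-t,t^2+t]^k\}.
\]
The set $P_a$ is closed and convex. If $\M\cap P_a\ne\emptyset$, let $q_a$ be minimax for $\M\cap P_a$. We may assume that $q_a$ takes values in $P_a$. Indeed, if $p^*$ minimizes $D(\,\cdot\,\|\,p)$ over $P_a$, then $D(\theta\,\|\,p^*)\le D(\theta\,\|\,p)$ for every $\theta\in P_a$ (Csisz\'ar, 1975). If $\M\cap P_a=\emptyset$, put $q_a(x):=x/N$. Define
\[
q'_{a,i}:=\Bigl(1-\frac1{Nt}\Bigr)q_{a,i}+\frac1{Ntk},\qquad
q(x):=t^{-2k}\sum_{a:\,\sqrt x\in Q_a}q'_a(x).
\]
The sum has exactly $t^{2k}$ terms. For $\theta\in\M$, convexity gives
\begin{equation}
R(\theta,q)\le t^{-2k}\sum_a\E_\theta\bigl\{1(\sqrt x\in Q_a)\,D(\theta\,\|\,q'_a(x))\bigr\}.\label{patch}
\end{equation}

At most $(t+1)^{2k}$ indices $a$ satisfy $\theta\in P_a$, and for these $P_a\subset U_N(\theta,2t^2)$. Write $R^*:=R_N(\M\cap U_N(\theta,2t^2))\le k/N$. Since $-\log\{1-1/(Nt)\}\le2/(Nt)$, these indices contribute to \eqref{patch} at most
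\[
\Bigl(1+\frac1t\Bigr)^{2k}\Bigl(R^*+\frac2{Nt}\Bigr)\le R^*+\frac{C_1}{Nt}.
\]
Here and below the constants depend only on $k$.

Suppose that $\theta\notin P_a$ and $\sqrt x\in Q_a$. Then $w:=\|\sqrt x-\sqrt{N\theta}\|_\infty>t$. Moreover $q_a(x)\in P_a$, so
\[
h:=\|\sqrt{Nq'_a(x)}-\sqrt{N\theta}\|_\infty\le w+t^2+t+1\le3w^2 .
\]
Since $Nq'_{a,i}\ge1/(kt)$,
\[
ND(\theta\,\|\,q'_a)\le\sum_i\frac{(N\theta_i-Nq'_{a,i})^2}{Nq'_{a,i}}
\le kh^2(2+h\sqrt{kt})^2\le C_2w^9 .
\]
The remaining indices therefore contribute at most
\[
\frac{C_2}N\E_\theta\{w^91(w>t)\}\le\frac{C_2}{Nt}\E_\theta(w^{10}).
\]
By Lemma 1, the last moment is bounded uniformly in $N$ and $\theta$. \qed

\vspace{0.3cm}
Lower bounds from limit experiments are classical (Le Cam, 1986). To show that one limit experiment accounts for the whole minimax risk, we iterate Theorem 1. The iteration adapts an argument of Lindner and Seidel (2014) for limit operators.

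\head{Proof of Theorem 2.}
\emph{Step 1: some $(H,S)\in\T(\M)$ satisfies $\rho(H,S)\ge\bar c:=\limsup_NNR_N(\M)$.}

Fix $N$ and put $K_{N,N+1}:=\M$. For $j=N,\ldots,1$, apply Theorem 1 to $K_{N,j+1}$ with $t=2^j$, and take the supremum over $\theta$. This gives $\theta^j\in K_{N,j+1}$ such that $K_{N,j}:=K_{N,j+1}\cap U_N(\theta^j,2\cdot4^j)$ satisfies
\[
NR_N(K_{N,j})\ge NR_N(K_{N,j+1})-(C+1)2^{-j}.
\]
Choose $\sigma_N\in K_{N,1}$. The sets are nested, so for all $j\le N$,
\begin{equation}
K_{N,j}\subset U_N(\sigma_N,4^{j+1}),\qquad
NR_N(K_{N,j})\ge NR_N(\M)-(C+1)2^{1-j}.\label{nest}
\end{equation}

Pass to a subsequence on which $NR_N(\M)\to\bar c$ and each $N\sigma_{N,i}$ either tends to infinity or is bounded. Let $H\neq\emptyset$ be the set of cells of the first kind, and let $\tau_N$ be $\sigma_N$ conditioned on $H$. After finitely many terms are dropped, this is a localizing sequence, and $\|\sqrt{N\tau_N}-\sqrt{N\sigma_N}\|_\infty$ is bounded. By \eqref{nest}, for each $j$ the sets $u_{N,\tau_N}(K_{N,j})$ are bounded uniformly in $N$.

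The distance functions of the sets $u_{N,\tau_N}(\M)$ are $1$-Lipschitz and locally uniformly bounded. Pass to a further subsequence on which they converge. Its limit set $S$ is nonempty, and it contains every accumulation point of a sequence $u_{N,\tau_N}(\theta_N)$ with $\theta_N\in\M$.

Fix $j$, and take latent information priors for the models $K_{N,j}$. Their images under $u_{N,\tau_N}$ have a subsequential weak limit $\mu_j$, which is supported by $S$. By Lemma 2, \eqref{dual} and \eqref{nest},
\[
\rho(H,S)\ge\rho_H(\mu_j)\ge\bar c-(C+1)2^{1-j}.
\]
The pair $(H,S)$ does not depend on $j$, so we may let $j\to\infty$.

\emph{Step 2: every $(H,S)\in\T(\M)$ satisfies $\rho(H,S)\le\liminf_NNR_N(\M)$.}

Let $\mu$ be a prior on finitely many points $u^1,\ldots,u^m\in S$. For real $s\ge1$, define
\[
F(s):=\inf\Bigl\{\sum_{j=1}^m\|u_{s,\tau}(\theta^j)-u^j\|+\sum_{i\in H}\frac1{s\tau_i}\Bigr\},
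\]
where the infimum is over $\theta^1,\ldots,\theta^m\in\M$ and over $\tau\in\Delta$ with support $H$. By the Tarski--Seidenberg theorem, $F$ is semialgebraic. Hence it is monotone for large $s$ (van den Dries, 1998). It tends to zero along the localizing sequence that defines $S$, and therefore $F(s)\to0$ as $s\to\infty$.

We thus obtain a localizing sequence $\tau'_N$ indexed by \emph{all} positive integers, and points $\theta_N^j\in\M$ with $u_{N,\tau'_N}(\theta^j_N)\to u^j$. Let $\pi_N$ assign the weights of $\mu$ to these points. Lemma 2(1) gives $NR_N(\M)\ge NI_N(\pi_N)\to\rho_H(\mu)$. Taking the supremum over $\mu$ proves Step 2.

The two steps, together with $\bar c\le k$, prove the theorem. \qed

\section{Minimax prediction for hierarchical log-linear models}

Let $V$ be a nonempty finite set of variables. The variable $v$ has levels $1,\ldots,k_v$, where $k_v\ge2$. The cells are the elements $i=(i_v)$ of the product $\I$ of the sets of levels.

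Let $\LL$ be a linear space of functions on the cells that contains the constants and has dimension $d+1$. The associated log-linear model is the closure of $\{e^f/\sum_ie^{f(i)}\mid f\in\LL\}$. Its strictly positive points are those $\theta\in\Delta$ with $\log\theta\in\LL$, and they form a smooth submanifold of dimension $d$.

Let $\Gamma$ be a family of subsets of $V$ that contains all singletons and is closed under taking subsets. The \emph{hierarchical model} of $\Gamma$ is obtained when $\LL$ is spanned by the functions that depend only on $(i_v)_{v\in A}$ for some $A\in\Gamma$. It is the closure of the image of a positive orthant under a rational map, and so it is semialgebraic. It is \emph{decomposable} if $\Gamma$ is the family of complete subsets of a chordal graph.

\head{Theorem 3.}
Let $\M$ be a hierarchical model of dimension $d$.
\begin{enumerate}
\item[(1)] If $\M$ is decomposable, then $R_N(\M)=d/(2N)+\mathrm O(N^{-2})$, and every limit of latent information priors gives probability one to $\{\theta\mid\min_i\theta_i>0\}$.
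\item[(2)] If $\M$ is not decomposable, then $c(\M)\ge d/2+1/300$, and every limit of latent information priors gives probability one to $\{\theta\mid\min_i\theta_i=0\}$.\qed
\end{enumerate}

The proof is given at the end of this section. The following corollary identifies the hierarchical models for which a truncation like that of Komaki (2012) preserves the leading term.

\head{Corollary 3.}
Let $\M$ be a hierarchical model of dimension $d$. Suppose that $\eps_N\to0$ and $N\eps_N\to\infty$, and put $\M_N:=\{\theta\in\M\mid\min_i\theta_i\ge\eps_N\}$. Then $NR_N(\M_N)\to d/2$. Consequently, $R_N(\M_N)/R_N(\M)\to1$ if and only if $\M$ is decomposable. \qed

\head{Proof.}
For large $N$, the set $\M_N$ contains a fixed neighbourhood in $\M$ of the uniform distribution. Hence the lower limit is at least $d/2$, by Corollary 1.

Step 1 of the proof of Theorem 2 applies without change when the model depends on $N$. Here it gives $H=\I$ and $\tau_N\in\M_N$. If $\theta\in\M_N$ and $u=u_{N,\tau_N}(\theta)$ stays bounded, then
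\[
u_i=\sqrt{N\tau_{N,i}}\,\log\frac{\theta_i}{\tau_{N,i}}+\mathrm o(1),\qquad
\sum_iu_i\sqrt{\tau_{N,i}}=-\frac{\|u\|^2}{4\sqrt N}.
\]
The spaces $\{\sqrt{\tau_N}f\mid f\in\LL\}$, with products taken coordinatewise, have dimension $d+1$ and contain the unit vectors $\sqrt{\tau_N}$. Along a subsequence they converge to a space $\LL_\infty$, and $\sqrt{\tau_N}\to e\in\LL_\infty$. Thus $S\subset\LL_\infty\cap e^\perp$, a space of dimension $d$, and $\rho(H,S)\le d/2$. The last assertion follows from Theorem 3. \qed

\vspace{0.3cm}
We prove Theorem 3(1) for all directed graphical models. Order the variables, and choose for each $v$ a set $\mathrm{pa}(v)$ of earlier variables. The \emph{directed model} consists of all products $\theta_i=\prod_vp_v(i_v\mid i_{\mathrm{pa}(v)})$ of conditional distributions. Its dimension is $d=\sum_v(k_v-1)\prod_{w\in\mathrm{pa}(v)}k_w$.

\head{Theorem 4.}
Let $\M$ be a directed model of dimension $d$, with all variables observed. For $N\ge3$,
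\[
\frac d{2(N+1)}-\frac{2d\,3^d}{N^2}\le R_N(\M)\le\frac d{2(N+1)} .
\]
Every limit of latent information priors gives probability one to the strictly positive distributions. \qed

\vspace{0.3cm}
Some conditional probabilities must be estimated from a bounded number of observations, however large $N$ is. We therefore need binomial bounds for every sample size. Write $D(\omega\,\|\,b)$ for the divergence between Bernoulli distributions, and put $\omega^*:=\min(\omega,1-\omega)$. Lemmas 3--7 are proved in the appendix.

\head{Lemma 3.}
There are numbers $b_n(x)\in(0,1)$, $0\le x\le n$, such that the risks $r_n(\omega):=\E D(\omega\,\|\,b_n(X))$, where $X\sim\mathrm{Bi}(n,\omega)$, satisfy for all $\omega\in[0,1]$
\[
m\,r_{m-1}(\omega)\le
\begin{cases}
\log2,&m=1,\\
2\log(5/4),&m=2,\\
1/2,&m=3,4,\\
1/2-1/\{1000(1+m\omega^*)\},&m\ge5.
\end{cases}
\]
\qed

\head{Lemma 4.}
Let $\beta_n$ be the minimal Bayes risk for the binomial model with sample size $n$ under the prior $\mathrm{Beta}(2,2)$. Then $m\beta_{m-1}\ge1/2-2/(m+1)$ for $m\ge1$. \qed

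\head{Proof of Theorem 4.}
Consider the $d$ triples $j=(v,a,l)$, where $a$ is a configuration of $\mathrm{pa}(v)$ and $1\le l<k_v$. Put
\[
A_j:=\{i\mid i_{\mathrm{pa}(v)}=a,\ i_v\ge l\},\qquad A_j':=\{i\in A_j\mid i_v=l\}.
\]
The model is parametrized by $\omega\in[0,1]^d$ through
\begin{equation}
\theta_i=\prod_{j:\,i\in A'_j}\omega_j\prod_{j:\,i\in A_j\setminus A'_j}(1-\omega_j).\label{prod}
\end{equation}
The probability $p_j$ of $A_j$ does not depend on $\omega_j$, and the probability of $A_j'$ is $p_j\omega_j$. Let $n_j$ and $n_j'$ be the numbers of observations in $A_j$ and $A_j'$. Then $n_j\sim\mathrm{Bi}(N,p_j)$, and $n_j'\sim\mathrm{Bi}(n_j,\omega_j)$ given $n_j$.

Define $q$ by substituting $b_{n_j}(n_j')$ for $\omega_j$ in \eqref{prod}. Then
\begin{equation}
R(\theta,q)=\sum_jp_j\,\E\,r_{n_j}(\omega_j)
=\frac1{N+1}\sum_j\E\{m_j\,r_{m_j-1}(\omega_j)\},\label{chain}
\end{equation}
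where $m_j\sim\mathrm{Bi}(N+1,p_j)$ and the expression in braces is zero when $m_j=0$.

Fix $j$ and write $W_m:=\mathrm P(m_j=m)$. For $N\ge3$ we have $W_0W_2=NW_1^2/\{2(N+1)\}\ge3W_1^2/8$. Since $1/2-2\log(5/4)>0.0537$, the arithmetic--geometric mean inequality gives
\[
\frac12W_0+\Bigl(\frac12-2\log\frac54\Bigr)W_2\ge0.2\,W_1\ge\Bigl(\log2-\frac12\Bigr)W_1 .
\]
Thus the excess over $1/2$ at $m_j=1$ is absorbed by the terms $m_j=0$ and $m_j=2$. By Lemma 3,
\begin{equation}
R(\theta,q)\le\frac1{N+1}\sum_j\Bigl[\frac12-\frac{\mathrm P(m_j\ge5)}{1000\{1+(N+1)\omega_j^*\}}\Bigr].\label{slack}
\end{equation}
This proves the upper bound.

For the lower bound, give the $\omega_j$ independent $\mathrm{Beta}(2,2)$ priors. They are independent under the posterior, and each occurs at most once in \eqref{prod}. The Bayes rule is therefore obtained by substituting their posterior means, and \eqref{chain} holds for it with the corresponding binomial risks. Since $p_j$ is independent of $\omega_j$, Lemma 4 and \eqref{inv} show that the Bayes risk is
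\[
\frac1{N+1}\sum_j\E(m_j\beta_{m_j-1})\ge\frac1{N+1}\sum_j\Bigl\{\frac12-\frac2{N+2}\E\frac1{p_j}\Bigr\}.
\]
For $i\in A_j$ we have $p_j\ge\theta_i$. The right side is a product of at most $d$ independent $\mathrm{Beta}(2,2)$ variables, and the reciprocal of each has mean $3$. Hence $\E(1/p_j)\le3^d$, which proves the lower bound.

Finally, fix $\eta\in(0,1/2)$, and suppose that $\theta_i<\eta^d$ for some cell $i$. Order the factors in \eqref{prod} by $v$ and then by $l$, and let $j=(v,a,l)$ index the first factor smaller than $\eta$. The product of the preceding factors is at least $\eta^d$. It is the probability that an observation agrees with $i$ before $v$ and has level at least $l$ at $v$. This event is contained in $A_j$. Thus $p_j\ge\eta^d$ and $\omega_j^*<\eta$, and \eqref{slack} gives
\[
R(\theta,q)\le\frac d{2(N+1)}-\frac{1-\mathrm o(1)}{1000\,\eta N^2}
\]
uniformly over such $\theta$.

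A latent information prior $\pi_N$ satisfies $R_N(\M)\le\int R(\theta,q)\,\dd\pi_N$. Comparison with the lower bound yields
\[
\limsup_{N\to\infty}\pi_N\bigl(\min_i\theta_i<\eta^d\bigr)\le2000\,d\,3^d\eta .
\]
The event is open, so every weak limit obeys the same bound. Now let $\eta\to0$. \qed

\vspace{0.3cm}
We turn to the obstruction in non-decomposable models. In the next definition, $\I$ may be any finite set of cells. We assume that $\LL$ contains the constants, has dimension $d+1$, and separates cells, meaning that no two cells agree under every $f\in\LL$. Hierarchical models have these properties. We call a set $B\subset\I$ with $|B|=d$ a \emph{fold} if
\begin{enumerate}
\item[(F1)] the functions in $\LL$ that vanish on $B$ form a line, spanned by a function $\xi$ that takes both signs;
\item[(F2)] some $f\in\LL$ is positive on $B$ and negative on $\I\setminus B$.
\end{enumerate}
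Condition (F2) allows exactly the cells of $B$ to have large counts. Condition (F1) says that these counts leave one parameter undetermined, and that a rare cell becomes more probable in each of its two directions.

\head{Theorem 5.}
Suppose that $\LL$ contains the constants, separates cells and has a fold. Then its log-linear model $\M$, of dimension $d$, satisfies
\[
\liminf_{N\to\infty}NR_N(\M)\ge\frac d2+\frac1{300}.
\]
\qed

\vspace{0.3cm}
A nonempty set $F\subset\I$ is \emph{facial} if it is the zero set of a nonnegative function in $\LL$; see Geiger, Meek and Sturmfels (2006) and Fienberg and Rinaldo (2012).

\head{Lemma 5.}
Consider two independent Poisson observations with means $u_+,u_-$, and the loss $\ell(u_+,a_+)+\ell(u_-,a_-)$. There is a prior on $\{(\lambda,0)\mid\lambda>0\}\cup\{(0,\lambda)\mid\lambda>0\}$ whose minimal Bayes risk exceeds $1/2+1/300$. \qed

\head{Lemma 6.}
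Suppose that $\LL$ contains the constants and separates cells. If the restriction of $\LL$ to some facial set has a fold, then $\LL$ has a fold. \qed

\head{Lemma 7.}
The space $\LL$ of every non-decomposable hierarchical model has a fold. \qed

\head{Proof of Theorem 5.}
Let $B$, $\xi$ and $f$ be as in the definition. For distinct cells $i,i'$ at which $\xi$ is nonzero, the functional $g\mapsto g(i)/\xi(i)-g(i')/\xi(i')$ is not zero on $\LL$. To see this, use a constant function if $\xi(i)\ne\xi(i')$, and a separating function otherwise. Since (F2) is an open condition, we may perturb $f$ so that the ratios $f(i)/\xi(i)$ with $\xi(i)\ne0$ are distinct. We also scale $f$ so that $\max f=1$.

Increase $s$ from zero until $f+s\xi$ first vanishes at some cell. This happens at a single cell $i_+$, where $\xi(i_+)>0$. Call the resulting function $f_+$. Decreasing $s$ gives in the same way $f_-$ and a cell $i_-$ with $\xi(i_-)<0$. For either sign, $f_\pm$ equals $f$ on $B$, vanishes at $i_\pm$, and is negative at all other cells. By (F1), restriction to $B\cup\{i_\pm\}$ is an isomorphism from $\LL$ onto $\RR^{B\cup\{i_\pm\}}$.

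Define
\[
\tau_{N,i}:=\frac{N^{f(i)}}{\sum_{b\in B}N^{f(b)}}\quad(i\in B),\qquad\tau_{N,i}:=0\quad(i\notin B).
\]
For $i\in B$ we have $N^{f(i)}/d\le N\tau_{N,i}\le N^{f(i)}$. Thus $\tau_N$ is a localizing sequence with $H=B$, indexed by all $N$. The vectors $\sqrt{\tau_N}$ converge to a unit vector $e\in\RR^B$.

Fix a sign, a number $\lambda>0$, and $v\in\RR^B$ with $v\perp e$. Let $h_N\in\LL$ be determined by
\[
h_N(i)=\log(N\tau_{N,i})+\frac{v_i}{\sqrt{N\tau_{N,i}}}\quad(i\in B),\qquad h_N(i_\pm)=\log\lambda .
\]
The functions $h_N-f_\pm\log N$ are bounded in $N$ on $B\cup\{i_\pm\}$, and hence on $\I$. Therefore $\exp h_N(i)\to0$ at all other cells, and
\[
Z_N:=\sum_i\exp h_N(i)=N+\sqrt N\sum_{i\in B}v_i\sqrt{\tau_{N,i}}+\mathrm O(1)=N\{1+\mathrm o(N^{-1/2})\}.
\]
Put $\theta_N:=\exp(h_N)/Z_N\in\M$. Then $u_{N,\tau_N}(\theta_N)$ converges to the vector that equals $v$ on $B$, equals $\lambda$ at $i_\pm$, and vanishes elsewhere.

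The limit set thus contains the product of the $(d-1)$-dimensional space $e^\perp$ and the two half-axes of Lemma 5. Bayes risks add under independent priors. Use $\mathrm N(0,\sigma^2I)$ on $e^\perp$ and the prior of Lemma 5, and let $\sigma\to\infty$. By Lemma 2(2),
\[
\rho(B,S)\ge\frac{d-1}2+\frac12+\frac1{300}.
\]
Since the localizing sequence is indexed by all $N$, Lemma 2(1), applied to finitely supported priors, gives $\liminf_NNR_N(\M)\ge\rho(B,S)$. \qed

\head{Proof of Theorem 3.}
(1) The vertices of a chordal graph can be ordered so that the earlier neighbours of each vertex form a complete set. Take these neighbours as parents. The resulting directed model has the same strictly positive points as the decomposable model (Lauritzen, 1996, Chapters 2 and 3). Each model is the closure of its strictly positive points, so the two coincide. Theorem 4 applies.

(2) The limit $c(\M)$ exists by Theorem 2, and $c(\M)\ge d/2+1/300$ by Lemma 7 and Theorem 5. At every strictly positive $\theta\in\M$, Corollary 1(2) gives $c_\theta(\M)=d/2<c(\M)$. Corollary 1(3) completes the proof. \qed

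\section{Discussion}

Komaki (2012) regarded his Dirichlet prior as an asymptotic approximation to the latent information prior. Theorem 3 shows that such an approximation cannot exist for a non-decomposable hierarchical model on its whole parameter space: no prior on the strictly positive distributions is a limit of latent information priors. By Corollary 3, an analysis of the truncated model does not detect this. For directed models without hidden variables no mass escapes to the boundary, although we have not proved that the limit is unique.

The constant $1/300$ comes from one explicit prior and is not optimal. We do not know the numerical value of $c(\M)$ for any non-decomposable model. The total excess is unbounded, because Bayes risks add over independent blocks of variables: a product of $n$ non-decomposable models has $c(\M)\ge d/2+n/300$.

In the proof of Theorem 2, the semialgebraic assumption is used only to show that $F(s)$ has a limit. The theorem therefore holds for compact models definable in any o-minimal expansion of the real field. By Wilkie (1996), these include models defined by polynomials and exponentials. Some assumption is needed. Consider the binomial model with success probabilities $1/2$ and $1/2+a_j$, where $a_j=2^{-j^2}$, $j\ge1$. Lemma 2 shows that $NR_N$ stays away from zero along $N=a_j^{-2}$, while Theorem 1 shows that it tends to zero along $N=(a_ja_{j+1})^{-1}$.

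\appendix
\section{Proofs of lemmas}

Let $\psi$ be the digamma function. We use the standard bounds
\begin{equation}
0<\psi(t)-\log t+\frac1{2t}+\frac1{12t^2}<\frac1{120t^4}\qquad(t>0).\label{psi}
\end{equation}
For $\phi(t):=t\{\psi(t+1)-\log t\}$, they imply
\begin{equation}
\phi(t)\ge\frac12-\frac1{12t}\quad(t>0),\qquad\phi(t)\le\frac12\quad(t\ge1).\label{phi}
\end{equation}

\head{Proof of Lemma 1.}
Put $\lambda:=N\theta_i$; we may assume $\lambda>0$. The moment generating function of $x_i$ is at most that of $\mathrm{Po}(\lambda)$. Hence $e^{-\ell(a,\lambda)}$ bounds $\mathrm P(x_i\ge a)$ for $a\ge\lambda$, and bounds $\mathrm P(x_i\le a)$ for $0\le a\le\lambda$. The inequality $\log s\le s-1$ at $s=\sqrt{\lambda/a}$ gives $\ell(a,\lambda)\ge(\sqrt a-\sqrt\lambda)^2$, which also holds at $a=0$. Sum over the two tails and the $k$ cells. \qed

\head{Proof of Lemma 2.}
In the limit problem, let $\E_0$ denote expectation when the Gaussian means are $0$ and the Poisson means are $1$. The likelihood ratio is
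\[
L(u;z):=\prod_{i\in H}\exp(u_iz_i-u_i^2/2)\prod_{i\notin H}u_i^{z_i}\exp(1-u_i),
\]
with $0^0=1$. For a probability measure $\gamma$ with mean $\bar u$ and finite second moments, the minimal expected loss is
\[
\Phi(\gamma):=\frac12\sum_{i\in H}\int(u_i-\bar u_i)^2\dd\gamma
+\sum_{i\notin H}\Bigl(\int u_i\log u_i\,\dd\gamma-\bar u_i\log\bar u_i\Bigr).
\]
On the measures supported by a fixed compact set, $\Phi$ is bounded and weakly continuous. Put $M_\mu(z):=\int L(u;z)\,\dd\mu$, and let $\mu_z$ be the posterior. Then
\begin{equation}
\rho_H(\mu)=\E_0\{M_\mu(z)\Phi(\mu_z)\},\label{bayes}
\end{equation}
where the integrand is zero if $M_\mu(z)=0$.

(1) It suffices to treat subsequences on which $\sqrt{\tau_N}$ converges to some $e\in\RR^H$. For $N>k$, put
\[
\nu_i:=(N-|H^c|)\tau_{N,i}\quad(i\in H),\qquad\nu_i:=1\quad(i\notin H).
\]
We use $\nu/N\in\Delta$ as the reference distribution. Define $z_{N,i}:=(x_i-\nu_i)/\sqrt{\nu_i}$ for $i\in H$, and $z_{N,i}:=x_i$ otherwise. Under the reference distribution, the characteristic function of $z_N$ at $s\in\RR^k$ is
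\[
\exp\Bigl(-\mathrm i\sum_{j\in H}s_j\sqrt{\nu_j}\Bigr)
\Bigl[1+\frac1N\sum_{j\in H}\nu_j\{\exp(\mathrm is_j/\sqrt{\nu_j})-1\}+\frac1N\sum_{j\notin H}\{\exp(\mathrm is_j)-1\}\Bigr]^N .
\]
Expanding the logarithm shows that $z_N$ converges in law to a vector $z$ whose $H$-part is $\mathrm N(0,I-ee^\top)$. The other coordinates of $z$ are $\mathrm{Po}(1)$ variables, independent of each other and of the $H$-part. By Skorokhod's representation, we may assume that $z_N\to z$ almost surely.

Let $\lambda:=N\theta$, and let $u=u_{N,\tau_N}(\theta)$ range over a bounded set. For $i\in H$ we have $\lambda_i=(\sqrt{N\tau_{N,i}}+u_i/2)^2$. Therefore $(\lambda_i-\nu_i)/\sqrt{\nu_i}=u_i+\mathrm o(1)$ uniformly. Since $\sum\lambda_i=\sum\nu_i$, the multinomial likelihood ratio is
\[
\prod_i(\lambda_i/\nu_i)^{x_i}\exp(\nu_i-\lambda_i)=L(u;z)+\mathrm o(1),
\]
almost surely and uniformly in $u$. The identity $\sum\lambda_i=N$ also gives $\sum_{i\in H}u_i\sqrt{\tau_{N,i}}=\mathrm O(N^{-1/2})$. Hence $\sum_{i\in H}u_ie_i=0$ on the support of $\mu$. Adding an independent $\mathrm N(0,1)$ multiple of $e$ to $z$ does not change $L(u;z)$ on this support. We may thus compute \eqref{bayes} with the present $z$.

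Let $M_N$ be the integral of the multinomial likelihood ratio with respect to $\pi_N$. Then $M_N\to M_\mu(z)$ almost surely. Both have mean one, so they converge in $L^1$ by Scheff\'e's lemma. Where $M_\mu(z)>0$, the posterior distributions $\gamma_N$ of $u$ converge weakly to $\mu_z$.

Let $\bar\lambda$ be the posterior mean of $\lambda$. The loss of the Bayes rule, multiplied by $N$, is $\sum_i\ell(\lambda_i,\bar\lambda_i)$. For $i\in H$, Taylor's formula gives $\ell(\lambda_i,\bar\lambda_i)=(u_i-\bar u_i)^2/2+\mathrm o(1)$ uniformly. For $i\notin H$ we have $\lambda_i=u_i$. Consequently
\[
NI_N(\pi_N)=\E\{M_N\Phi(\gamma_N)\}+\mathrm o(1).
\]
By the $L^1$ convergence and the boundedness of $\Phi$, this tends to \eqref{bayes}.

(2) The same use of Scheff\'e's lemma in \eqref{bayes} shows that $\rho_H$ is weakly continuous on priors supported by a fixed compact set. Approximation by finitely supported priors proves the claim for compactly supported $\mu$. In general, condition $\mu$ on $\|u\|\le r$ and let $r\to\infty$. For fixed $z$, the function $(1+\|u\|^2)L(u;z)$ is bounded. The integrands in \eqref{bayes} therefore converge pointwise, and Fatou's lemma completes the proof. \qed

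\head{Proof of Lemma 3.}
We follow Braess and Sauer (2004) in correcting an additive rule at the counts $0$ and $1$. The identity for harmonic numbers used below is familiar from entropy estimation; compare Grassberger (2003).

All our rules satisfy $b_n(n-x)=1-b_n(x)$. By continuity we may assume $0<\omega<1$. Put $\bo:=1-\omega$ and $m:=n+1$.

For $m=1$, take $b_0(0)=1/2$. For $m=2,3$, we use the fact that the binary entropy is at least $4\omega\bo\log2$ (Tops\o e, 2001). With $b_1(0)=1/5$, this gives $r_1(\omega)\le\log(5/4)$. With $b_2(0)=a:=0.153$ and $b_2(1)=1/2$, it gives
\[
r_2(\omega)\le-\log(1-a)+\omega\bo\log\frac{(1-a)^3}{4a}\le-\log0.847<\frac16 .
\]

Now let $m\ge4$. From $\psi(X+1)-\psi(1)=\int_0^1(1-s^X)/(1-s)\,\dd s$, we obtain $\E\{\psi(m)-\psi(X+1)\}=\sum_{l=1}^n\bo^l/l$. Hence
\[
\log\omega=\E\{\psi(X+1)-\psi(m)\}-\sum_{l\ge m}\frac{\bo^l}l .
\]
Define $P_j:=\binom mj\omega^j\bo^{m-j}$, $g_0:=0$, and
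\[
g_j:=j\{\psi(j)-\psi(m)-\log b_n(j-1)\},\qquad F_j:=g_j+g_{m-j},\qquad
T(\omega):=m\omega\sum_{l\ge m}\frac{\bo^l}l .
\]
Since $m\omega\,\mathrm P(X=j-1)=jP_j$, we have
\begin{equation}
m\,r_n(\omega)=\sum_{j=0}^mP_jF_j-T(\omega)-T(\bo).\label{bern}
\end{equation}
Jensen's inequality for the geometric distribution, followed by $1/w\ge0.56-0.0784w$ for $w>0$, yields
\begin{equation}
T(\omega)=m\bo^m\sum_{l\ge0}\frac{\omega\bo^l}{m+l}
\ge\frac{P_1}{1+m\omega/\bo}
\ge0.4816\,P_1-0.1568\,\frac m{m-1}P_2 .\label{tail}
\end{equation}
The same bound holds for $T(\bo)$, with $P_{m-1}$ and $P_{m-2}$ in place of $P_1$ and $P_2$.

For $m=4$, take $b_3(0)=0.117$ and $b_3(1)=0.426$. Then
\begin{align*}
F_0&=-4\log0.883<0.498,\\
F_1&=-17/6-\log0.117-3\log0.574<0.978,\\
F_2&=-10/3-4\log0.426<0.080 .
\end{align*}
Insert \eqref{tail} and its counterpart for $\bo$ into \eqref{bern}. The coefficients of $P_1$ and $P_3$ decrease by $0.4816$, and that of $P_2$ increases by less than $0.419$. All the coefficients are then below $1/2$.

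For $m\ge5$, take $b_n(x)=\delta_x/(m+1/3)$, where
\[
\delta_0=0.495,\qquad\delta_1=\frac{11}6,\qquad\delta_x=x+\frac23\quad(2\le x\le n-2).
\]
Symmetry determines $\delta_{n-1}=n-1/2$ and $\delta_n$. Put $G_j:=j\{\psi(j)-\log\delta_{j-1}\}$ and $G:=m\{\log(m+1/3)-\psi(m)\}$. Then $F_j=G_j+G_{m-j}+G$ for $0<j<m$. By \eqref{psi},
\[
G\le\frac56+\frac1{36m}+\frac1{81m^2}\le\frac56+\frac1{33m},
\]
and, for $0<\gamma<t$,
\[
t\{\psi(t)-\log(t-\gamma)\}\le\gamma-\frac12+\frac{6\gamma^2-1}{12t}+\frac{\gamma^3}{3t(t-\gamma)}+\frac1{120t^3}.
\]
Taking $\gamma=1/3$ with $t\ge3$, and $\gamma=1/2$ with $t\ge4$, we obtain
\[
G_j\le-\frac16-\frac1{45j}\quad(3\le j\le m-2),\qquad G_{m-1}<0.0136 .
\]
Direct evaluation gives $G_1<0.126$ and $G_2<-0.3667$. Therefore $F_1<0.98$ and
\[
F_2<-0.3667+\frac23+\frac1m\Bigl(\frac1{33}-\frac1{45}\Bigr)<0.302 .
\]
The inequality $\log(b/a)\le(b-a)/\sqrt{ab}$ for $b\ge a>0$ gives
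\[
F_0=m\log\frac{m+1/3}{m+1/3-0.495}\le\frac{0.495\,m}{\sqrt{(m+1/3)(m-1/6)}}\le0.495 .
\]
For $3\le j\le m-3$, the inequality $1/j+1/(m-j)\ge4/m$ gives
\[
F_j\le\frac12-\Bigl(\frac1{45}-\frac1{132}\Bigr)\Bigl(\frac1j+\frac1{m-j}\Bigr)\le\frac12-\frac1{70\min(j,m-j)} .
\]
The indices $0,1,2,m-2,m-1,m$ are distinct. After \eqref{tail} and its counterpart are inserted into \eqref{bern}, the coefficients of $P_0$, $P_1$ and $P_2$ are at most $0.495$, $0.4984$ and $0.498$, and likewise at the other end. Thus
\[
m\,r_n(\omega)\le\frac12-\frac1{1000}\sum_{j=0}^m\frac{P_j}{1+\min(j,m-j)} .
\]
Since $\sum_jP_j\min(j,m-j)\le m\omega^*$, Jensen's inequality completes the proof. \qed

\head{Proof of Lemma 4.}
Under $\mathrm{Beta}(a,a')$, we have $\E(\omega\log\omega)=a\{\psi(a+1)-\psi(a+a'+1)\}/(a+a')$. Hence
\[
\beta_n=\frac1{n+4}\E\{\phi(X+2)+\phi(n-X+2)-\phi(n+4)\},
\]
where $X$ has its marginal distribution. By \eqref{inv} and $\E(1/\omega)=3$, both $1/(X+2)$ and $1/(n-X+2)$ have mean at most $3/(n+1)$. With $m=n+1$, \eqref{phi} gives
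\[
m\beta_{m-1}\ge\frac m{m+3}\Bigl(\frac12-\frac1{2m}\Bigr)=\frac12-\frac2{m+3}\ge\frac12-\frac2{m+1}.
\]
\qed

\head{Proof of Lemma 5.}
Choose either half-axis with probability $1/2$. Independently, let $\lambda$ have the gamma distribution with shape $1/2$ and rate $(1-s)/s$, where $0<s<1$. The total count $Z$ satisfies
\[
\mathrm P(Z=j)=\sqrt{1-s}\binom{2j}j\Bigl(\frac s4\Bigr)^j .
\]
The posterior of $\lambda$ is gamma with shape $Z+1/2$ and scale $s$. If $Z>0$, the half-axis is known, and the posterior expected loss is $s\phi(Z+1/2)$. If $Z=0$, the two half-axes remain equally probable. The posterior mean $s/2$ of $\lambda$ is then divided between two coordinates, which adds $(s/2)\log2$ to the expected loss.

The series for $\arcsin1$ gives $\sum_{j\ge0}\binom{2j}j4^{-j}/(j+1/2)=\pi$, so $\E\{1/(Z+1/2)\}\le\pi\sqrt{1-s}$. By \eqref{phi}, the Bayes risk is at least
\[
s\Bigl\{\frac12+\sqrt{1-s}\,\Bigl(\frac{\log2}2-\frac\pi{12}\Bigr)\Bigr\}.
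\]
Here $(\log2)/2-\pi/12>0.0847$. At $s=143/144$, the displayed quantity exceeds $0.5035>1/2+1/300$. \qed

\head{Proof of Lemma 6.}
Facial sets correspond to the faces of the polytope spanned by the evaluation functionals of the cells. The dimension of $\LL|_F$ is one more than that of the corresponding face. Every face is joined to the whole polytope by a chain of faces whose dimensions increase by one. Restriction preserves our assumptions on $\LL$. By induction, it is therefore enough to consider $F=\{g=0\}$ with $g\ge0$, where $g\neq0$ spans the functions in $\LL$ that vanish on $F$.

Let $B'$ be a fold of $\LL|_F$, and extend the functions in (F1) and (F2) to $\xi',f'\in\LL$. As in the proof of Theorem 5, a small perturbation of $f'$ makes the ratios $f'(i)/g(i)$, $i\notin F$, distinct. Let $b$ be the cell with the largest ratio. Choose $\kappa$ smaller than this ratio and larger than all the others. Then $f'-\kappa g$ is positive on $B:=B'\cup\{b\}$ and negative elsewhere.

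The functions vanishing on $B'$ are spanned by $\xi'$ and $g$. Those vanishing on $B$ are therefore the multiples of $\xi'-\{\xi'(b)/g(b)\}g$. This function agrees with $\xi'$ on $F$, so it takes both signs. Finally $|B|=\dim\LL-1$. Thus $B$ is a fold. \qed

\head{Proof of Lemma 7.}
For $r\ge3$, let $\LL_r$ be the space spanned by the functions on $\{0,1\}^r$ that depend on fewer than $r$ coordinates. It consists of the functions whose sums over the even cells and over the odd cells are equal, and it has dimension $2^r-1$.

Let $B$ be the complement of two even cells $i_+$ and $i_-$. The functions in $\LL_r$ that vanish on $B$ are the multiples of $1_{\{i_+\}}-1_{\{i_-\}}$, so (F1) holds. Let $f$ equal $-1$ at $i_+$ and $i_-$, equal $1$ at the odd cells, and equal $(2^{r-1}+2)/(2^{r-1}-2)$ at the other even cells. Then $f\in\LL_r$, so (F2) holds. By Lemma 6, it remains to find a facial set on which $\LL$ restricts to a copy of some $\LL_r$.

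Consider the graph whose edges are the two-element members of $\Gamma$. For $W\subset V$, let $F_W$ be the set of cells with $i_v\in\{1,2\}$ for $v\in W$ and $i_v=1$ for $v\notin W$. It is facial, because the number of violated conditions is a sum of functions of single variables. Since the model is not decomposable, one of the following cases occurs.

In the first case, some complete subset of the graph is not in $\Gamma$. Let $W$ be a minimal such set. Then $|W|\ge3$, every proper subset of $W$ is in $\Gamma$, and no member of $\Gamma$ contains $W$. Hence $\LL|_{F_W}$ is a copy of $\LL_{|W|}$.

In the second case, the graph has a chordless cycle $v_1,\ldots,v_r$ with $r\ge4$. Let $W$ be its set of vertices, and put
\[
F:=\{i\in F_W\mid i_{v_3}=i_{v_4}=\cdots=i_{v_r}\}.
\]
This set is facial, because the indicators $1(i_{v_j}\ne i_{v_{j+1}})$ belong to $\LL$. Its cells are indexed by $(i_{v_1},i_{v_2},i_{v_3})$. A member of $\Gamma$ meets $W$ in at most an edge of the cycle. Thus $\LL|_F$ is spanned by the functions of two of these three coordinates, and it is a copy of $\LL_3$. \qed

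\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aitchison, J. (1975). Goodness of prediction fit. \emph{Biometrika} 62, 547--554.

Aslan, M. (2006). Asymptotically minimax Bayes predictive densities. \emph{Ann. Statist.} 34, 2921--2938.

Bhattacharyya, A., Gayen, S., Price, E. and Vinodchandran, N.~V. (2021). Near-optimal learning of tree-structured distributions by Chow--Liu. \emph{Proc. 53rd ACM Symposium on Theory of Computing}, 147--160.

Braess, D. and Sauer, T. (2004). Bernstein polynomials and learning theory. \emph{J. Approx. Theory} 128, 187--206.

Clarke, B. and Barron, A.~R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. \emph{J. Statist. Plann. Inference} 41, 37--60.

Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.

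Devroye, L., Mehrabian, A. and Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. \emph{Electron. J. Stat.} 14, 2338--2361.

van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.

Fienberg, S.~E. and Rinaldo, A. (2012). Maximum likelihood estimation in log-linear models. \emph{Ann. Statist.} 40, 996--1023.

Geiger, D., Meek, C. and Sturmfels, B. (2006). On the toric algebra of graphical models. \emph{Ann. Statist.} 34, 1463--1492.

Grassberger, P. (2003). Entropy estimates from insufficient samplings. arXiv:physics/0307138.

Komaki, F. (2011). Bayesian predictive densities based on latent information priors. \emph{J. Statist. Plann. Inference} 141, 3705--3715.

Komaki, F. (2012). Asymptotically minimax Bayesian predictive densities for multinomial models. \emph{Electron. J. Stat.} 6, 934--957. arXiv:1112.0818.

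Krichevskiy, R.~E. (1998). Laplace's law of succession and universal encoding. \emph{IEEE Trans. Inform. Theory} 44, 296--303.

Lauritzen, S.~L. (1996). \emph{Graphical Models}. Oxford University Press.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

Lindner, M. and Seidel, M. (2014). An affirmative answer to a core issue on limit operators. \emph{J. Funct. Anal.} 267, 901--917.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass. arXiv:2504.21787.

Sweeting, T.~J., Datta, G.~S. and Ghosh, M. (2006). Nonsubjective priors via predictive relative entropy regret. \emph{Ann. Statist.} 34, 441--468.

Tops\o e, F. (2001). Bounds for entropy and divergence for distributions over a two-element set. \emph{J. Inequal. Pure Appl. Math.} 2, Article 25.

Watanabe, S. (2009). \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

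Wilkie, A.~J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.

Xie, Q. and Barron, A.~R. (1997). Minimax redundancy for the class of memoryless sources. \emph{IEEE Trans. Inform. Theory} 43, 646--657.

\endgroup
\end{document}
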